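\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\Sh}{\mathit{Sh}}

\begin{document}

\title{A direct proof of the characterization of Shapley-induced indices for music streaming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berganti\~{n}os and Moreno-Ternero showed that additivity, null artists and equal impact of artists characterize the Shapley-induced decomposable indices of popularity in music streaming. We give a short, self-contained proof. It treats the index of each artist as a cooperative game in its own right, and obtains the Shapley representation from one exchange of subscripts in a sum. It uses no uniqueness argument, potential function or earlier characterization of the Shapley value. As in the original proof, a user who is left without streams when an artist leaves is taken to contribute nothing. We show that the theorem fails if the last axiom is waived in that case.
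\end{abstract}

\section{Introduction}

A streaming platform collects fees from listeners and passes much of the money on to artists. How it should divide that money has become a subject of axiomatic research. Berganti\~{n}os and Moreno-Ternero (2025a) model the division through a popularity index, and use this model to compare the pro-rata and user-centric methods. Their later work adds an index based on the Shapley value (2025b), the large family of decomposable indices (2025c), and monotonicity requirements (2026).

This note concerns the central result of Berganti\~{n}os and Moreno-Ternero (2025c), their Theorem 2. Suppose that an index is additive across users, gives nothing to unstreamed artists, and makes any two artists equally affected by each other's departure. The theorem says that the contribution of each user is then the Shapley value of a game among the artists, that these games are consistent with one another, and that the converse holds too. Here a user who loses all streams through a departure counts for nothing afterwards.

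The original proof builds the games by induction on the number of artists, studies a linear system at each step, and appeals to the balanced contributions property of Myerson (1980). It can be shortened with classical tools, notably the auxiliary game of Calvo and Santos (1997). The work then moves into Myerson's uniqueness theorem, or into the theory of potentials of Hart and Mas-Colell (1989).

Our proof needs neither. Fix a user. Let $u_i(S)$ be the index of artist $i$ when only the artists in $S$ are present, and let $v=\sum_k u_k$. Equal impact of artists gives $\Sh_i(u_k)=\Sh_k(u_i)$, because the two Shapley formulas agree term by term. Therefore
\[
\Sh_i(v)=\sum_{k}\Sh_i(u_k)=\sum_{k}\Sh_k(u_i)=u_i(N),
\]
which is the required representation. The consistency of the games comes from the same exchange of subscripts, and the converse from the fact that two difference operators commute.

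Section 2 sets up the model, and Section 3 states the theorem together with its two companion results. Section 4 identifies the earlier ideas on which the proof draws. Section 5 explains why the treatment of users without streams matters. All three theorems are proved in the Appendix.

\section{Streaming problems}

\subsection{Preliminaries}

The model and terminology are those of Berganti\~{n}os and Moreno-Ternero (2025a, 2025c). There are at least two potential artists and at least two potential users. A \textbf{streaming problem} $(N,M,t)$ consists of nonempty finite sets $N$ of artists and $M$ of users, and a matrix $t$ of nonnegative integers with no zero column. The entry $t_{ij}$ counts the streams of artist $i$ by user $j$. We write $n=|N|$. Deleting row $i$ gives $t_{-i}$, and deleting column $j$ gives $t^{-j}$.

A \textbf{profile} on $N$ is a vector $x\in\{0,1,2,\dots\}^N$, such as a column $t_{.j}$ of $t$. A profile is understood to specify its set of artists. Its restriction to $S\subseteq N$ is $x_S$, and $x_{-k}=x_{N\setminus\{k\}}$. Its support is $L(x)=\{i\in N:x_i>0\}$.

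\subsection{Indices}

An \textbf{index} $I$ assigns to each problem a nonzero vector $I(N,M,t)\in\mathbb{R}_+^N$, in proportion to which revenue is divided. It is \textbf{decomposable}, written $I=I^d$, if
\begin{equation}\label{dec}
I_i(N,M,t)=\sum_{j\in M}d(i,j,t_{.j})
\end{equation}
for a nonnegative function $d$, defined on all profiles, such that $d(i,j,x)=0$ whenever $x_i=0$. The pro-rata index has $d(i,j,x)=x_i$. The \textbf{Shapley index} has $d(i,j,x)=1/|L(x)|$ for $i\in L(x)$.

Deleting an artist can create zero columns, so we need a rule for evaluating an index there.

\medskip\noindent\textbf{Convention (C).} Users left with no streams are dropped. If no user remains, every artist has index zero.

\medskip
For a decomposable index, (C) just says that \eqref{dec} remains valid when $t$ has zero columns. The original proof uses \eqref{dec} in this way without comment.

\subsection{Axioms}

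Each axiom is required at every problem $(N,M,t)$.

\medskip\noindent\textbf{Additivity.} If $M$ is split into nonempty sets $M^1$ and $M^2$, with submatrices $t^1$ and $t^2$, then $I(N,M,t)=I(N,M^1,t^1)+I(N,M^2,t^2)$.

\medskip\noindent\textbf{Null artists.} If row $i$ of $t$ is zero, then $I_i(N,M,t)=0$.

\medskip\noindent\textbf{Equal impact of artists.} For distinct $i,k\in N$, and with convention (C),
\[
I_i(N,M,t)-I_i(N\setminus\{k\},M,t_{-k})=I_k(N,M,t)-I_k(N\setminus\{i\},M,t_{-i}).
\]

The remaining two axioms appear only in the companion results.

\medskip\noindent\textbf{Equal individual impact of similar users.} For $i\in N$ and distinct $j,j'\in M$ with $t_{ij}=t_{ij'}$,
\[
I_i(N,M\setminus\{j\},t^{-j})=I_i(N,M\setminus\{j'\},t^{-j'}).
\]

\noindent\textbf{Equal global impact of users.} For distinct $j,j'\in M$,
\[
\sum_{i\in N}I_i(N,M\setminus\{j\},t^{-j})=\sum_{i\in N}I_i(N,M\setminus\{j'\},t^{-j'}).
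\]

\section{Results}

The three theorems below are due to Berganti\~{n}os and Moreno-Ternero (2025c), and we keep their numbering. Our contribution is the proof of Theorem \ref{main}. We include the other two so that nothing has to be taken from that paper.

Call $I^d$ \textbf{user independent} if $d(i,j,x)=d(i,j',x')$ for all users $j,j'$ and all profiles $x,x'$ on the same set with $x_i=x'_i$. Call it \textbf{aggregate invariant} if, for each $N$, the sum $\sum_{i\in N}d(i,j,x)$ takes one value $c_N$ for all users $j$ and all nonzero profiles $x$ on $N$.

\begin{theorem}\label{basic}
(a) The indices satisfying additivity and null artists are exactly the decomposable ones.

(b) Among these, equal individual impact of similar users is equivalent to user independence.

(c) Among these, equal global impact of users is equivalent to aggregate invariance.
\end{theorem}

A \textbf{game} $(N,w)$ is a real function $w$ on the subsets of $N$ with $w(\varnothing)=0$. Its restriction to the subsets of $S$ is denoted $(S,w)$. Writing $Pre(i,\pi)$ for the artists that precede $i$ in an order $\pi$ of $N$, the \textbf{Shapley value} (Shapley, 1953) is
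\[
\Sh_i(N,w)=\frac1{n!}\sum_{\pi}\bigl[w(Pre(i,\pi)\cup\{i\})-w(Pre(i,\pi))\bigr].
\]

The index $I^d$ is \textbf{Shapley induced} if there are games $(N,v^{j,x})$, one for each user $j$ and each profile $x$ on each set $N$, such that
\begin{align}
d(i,j,x)&=\Sh_i(N,v^{j,x}) &&\text{for all } i\in N,\label{rep}\\
v^{j,x}(S)&=v^{j,\,x_{S\cap L(x)}}(S\cap L(x)) &&\text{for all } S\subseteq N.\label{cons}
\end{align}
The right side of \eqref{cons} is zero when $S\cap L(x)$ is empty.

\begin{theorem}\label{main}
Under convention (C), the indices satisfying additivity, null artists and equal impact of artists are exactly the Shapley-induced decomposable indices. For such an index $I^d$, one can take
\begin{equation}\label{game}
v^{j,x}(S)=\sum_{k\in S}d(k,j,x_S).
\end{equation}
\end{theorem}

The last result describes what happens when two impact axioms are imposed together.

\begin{theorem}\label{pairs}
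Let $I^d$ be a decomposable index, and adopt convention (C).

(a) $I^d$ cannot satisfy both equal individual impact of similar users and equal global impact of users.

(b) Equal individual impact of similar users and equal impact of artists both hold precisely when $d(i,j,x)=f_i(x_i)$, for functions $f_i$ that depend only on the artist.

(c) Equal global impact of users and equal impact of artists both hold precisely when $I^d$ is a positive multiple of the Shapley index.
\end{theorem}

\section{Connections to the literature}

Equal impact of artists is the streaming version of balanced contributions. Myerson (1980) showed that this property and efficiency single out the Shapley value. Without efficiency, balanced contributions amounts to the existence of a potential in the sense of Hart and Mas-Colell (1989), and to being the Shapley value of an auxiliary game. See Calvo and Santos (1997), Ortmann (1998), and the further equivalences in Casajus and Huettner (2018). Formula \eqref{game} is that auxiliary game, so the game-theoretic fact behind Theorem \ref{main} is classical.

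Two ingredients of our argument are also known. Identity \eqref{key} in the Appendix is, after rearrangement, the recursive formula for the Shapley value (Maschler and Owen, 1989; Sprumont, 1990). And Hausken and Mohr (2001) decompose the Shapley value into a symmetric matrix whose rows and columns add up to that value. The numbers $\Sh_k(N,u_i)$ form such a matrix.

Hausken and Mohr start from the Shapley value and arrive at the matrix. We go the other way. The axiom makes the matrix symmetric for an index that is still unknown, and comparing a row sum with a column sum identifies the index. The recursion is thus summed once instead of being solved by induction. We are not aware of an earlier proof along these lines.

The same calculation proves Myerson's uniqueness theorem. Given an efficient solution with balanced contributions and a game $v$, let $u_i(S)$ be the payoff of $i$ in the subgame on $S$, or zero if $i\notin S$. Then $\sum_k u_k=v$, and the display in the Introduction applies as it stands.

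\section{Discussion}

Instead of adopting (C), one might require equal impact of artists only when neither deletion creates a zero column. Shapley-induced indices satisfy this weaker axiom, but they are no longer the only decomposable indices that do.

\begin{example}
\rm For a profile $x$ on $N$, let $d(i,j,x)=x_i+n$ if $L(x)=\{i\}$, and $d(i,j,x)=x_i$ otherwise. The weaker axiom applies to $i$ and $k$ when no user has support $\{i\}$ or $\{k\}$. For any other support, $d(i,j,x)-d(i,j,x_{-k})$ equals $-(n-1)$ if $L(x)=\{i,k\}$, and zero otherwise. This is symmetric in $i$ and $k$, so $I^d$ satisfies the weaker axiom.

However, $d(i,j,(1,0))=3$ on $\{i,k\}$, whereas $d(i,j,(1))=2$ on $\{i\}$. Conditions \eqref{rep} and \eqref{cons} would make both numbers equal to $v^{j,(1)}(\{i\})$. Hence $I^d$ is not Shapley induced.
\end{example}

So the axiom must also cover the departure of an artist who has exclusive listeners. Once it does, the game attached to a user has a plain meaning: by \eqref{game}, a group of artists is worth the total index that this user would generate on a platform offering that group alone.

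\section{Appendix}

\subsection{Proof of Theorem \ref{basic}}

(a) Both axioms are immediate from \eqref{dec}. Conversely, set $d(i,j,x)=I_i(N,\{j\},x)$ for nonzero $x$, and $d(i,j,0)=0$. Null artists gives $d(i,j,x)=0$ when $x_i=0$, and additivity gives \eqref{dec}.

(b), (c) Deleting user $j$ lowers $I^d_i$ by $d(i,j,t_{.j})$, and any two nonzero profiles on $N$ are the columns of a two-user problem. So the two axioms are exactly the equalities that define user independence and aggregate invariance, for nonzero profiles and $j\neq j'$. The case $j=j'$ follows by comparing both sides with another user. In (b), a zero profile makes both sides zero. \hfill$\Box$

\subsection{Proof of Theorem \ref{main}}

For a game $(N,w)$ and $i\in N$, define the game $\Delta_iw$ and the number $\langle w\rangle$ by
\[
\Delta_iw(S)=w(S)-w(S\setminus\{i\}),\qquad
\langle w\rangle=\sum_{\varnothing\neq S\subseteq N}\frac{(|S|-1)!\,(n-|S|)!}{n!}\,w(S).
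\]
Note that $\Delta_iw(S)=0$ if $i\notin S$. If $i\in S$, exactly $(|S|-1)!\,(n-|S|)!$ orders have $Pre(i,\pi)\cup\{i\}=S$. Moreover, the marginal contributions along any order add up to $w(N)$. Hence
\begin{equation}\label{sh}
\Sh_i(N,w)=\langle\Delta_iw\rangle
\qquad\text{and}\qquad
\sum_{k\in N}\langle\Delta_kw\rangle=w(N).
\end{equation}

By Theorem \ref{basic}(a), we may assume $I=I^d$. By \eqref{dec} and (C), equal impact of artists is then equivalent to
\begin{equation}\label{one}
d(i,j,x)-d(i,j,x_{-k})=d(k,j,x)-d(k,j,x_{-i})
\end{equation}
for all users $j$, profiles $x$ and distinct artists $i,k$ of $x$. Indeed, \eqref{one} is the axiom for a single user (it is trivial for $x=0$), and summing it over users gives the axiom in general.

\medskip\noindent\textit{The axioms imply that $I^d$ is Shapley induced.}
Fix $j$ and a profile $x$ on $N$. For $i\in N$, let $u_i(S)=d(i,j,x_S)$ if $i\in S$, and $u_i(S)=0$ otherwise. The game $v=v^{j,x}$ in \eqref{game} is $\sum_{k}u_k$.

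We have $\Delta_iu_k=\Delta_ku_i$ for all $i\neq k$. At a set $S$ containing both artists, this is \eqref{one} for $x_S$. At any other set, both sides are zero. The equality is trivial for $i=k$, so summing over $k$ gives
\begin{equation}\label{key}
\Delta_iv=\sum_{k\in N}\Delta_ku_i .
\end{equation}
Applying the linear map $\langle\cdot\rangle$ and using \eqref{sh}, we obtain \eqref{rep}:
\[
\Sh_i(N,v)=\sum_{k\in N}\langle\Delta_ku_i\rangle=u_i(N)=d(i,j,x).
\]
If $x_i=0$, then $u_i=0$, so $\Delta_iv=0$ by \eqref{key}. Thus $v(S)=v(T)$ for $T=S\cap L(x)$. By \eqref{game}, $v(T)=v^{j,x_T}(T)$, which proves \eqref{cons}.

\medskip\noindent\textit{A Shapley-induced index satisfies the axioms.}
We must check \eqref{one}. Let $v=v^{j,x}$. By \eqref{cons}, $v^{j,x_{-k}}$ is the restriction of $v$ to $N\setminus\{k\}$. Deleting $k$ from the orders of $N$ produces each order of $N\setminus\{k\}$ exactly $n$ times. So $\Sh_i(N\setminus\{k\},v)$ is the Shapley value of $i$ in the game $S\mapsto v(S\setminus\{k\})$ on $N$, which is $v-\Delta_kv$. Therefore
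\[
d(i,j,x)-d(i,j,x_{-k})=\Sh_i(N,\Delta_kv)=\langle\Delta_i\Delta_kv\rangle .
\]
This is symmetric in $i$ and $k$, because $\Delta_i\Delta_k=\Delta_k\Delta_i$. \hfill$\Box$

\subsection{Proof of Theorem \ref{pairs}}

We use Theorem \ref{basic}(b) and (c) throughout. Let $e_i$ be the profile on $N$ with one stream of $i$ and no others. When $x_k=0$, the right side of \eqref{one} vanishes. So, under equal impact of artists, deleting unstreamed artists leaves $d$ unchanged for the remaining ones.

(a) Take $n\geq2$ and suppose both axioms hold. Then $d(i,j,e_i)=c_N>0$ for every $i\in N$. By user independence, every artist also gets $c_N$ at the profile $(1,\dots,1)$. Thus $c_N=nc_N$, a contradiction.

(b) Under the two axioms, $d(i,j,x)=d(i,j,x_ie_i)=d(i,j,x_{\{i\}})$. The last number does not depend on $j$, and we call it $f_i(x_i)$. Conversely, any $d$ of this form is user independent and makes both sides of \eqref{one} zero.

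(c) Under the two axioms, $c_N=d(i,j,e_i)=c_{\{i\}}$ for every $i\in N$. Any two artists belong to a common set $N$, so $c_N$ is a constant $c>0$. The game \eqref{game} therefore equals $c$ on the sets that meet $L(x)$, and zero on the others. In each order, the first member of $L(x)$ contributes $c$ and everyone else contributes zero. Theorem \ref{main} now gives $d(i,j,x)=c/|L(x)|$ for $i\in L(x)$.

Conversely, these games satisfy \eqref{cons} and induce $c$ times the Shapley index. That index thus satisfies equal impact of artists by Theorem \ref{main}, and it is aggregate invariant with $c_N=c$. \hfill$\Box$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Berganti\~{n}os, G., Moreno-Ternero, J.D., 2025a. Revenue sharing at music streaming platforms. Preprint version: arXiv:2310.11861.
\item Berganti\~{n}os, G., Moreno-Ternero, J.D., 2025b. The Shapley index for music streaming platforms. Preprint version: arXiv:2411.07166.
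\item Berganti\~{n}os, G., Moreno-Ternero, J.D., 2025c. New methods to compensate artists in music streaming platforms. arXiv:2510.25275.
\item Berganti\~{n}os, G., Moreno-Ternero, J.D., 2026. Monotonicity in streaming problems. arXiv:2610.25167.
\item Calvo, E., Santos, J.C., 1997. Potentials in cooperative TU-games. Mathematical Social Sciences 34, 175--190.
\item Casajus, A., Huettner, F., 2018. Decomposition of solutions and the Shapley value. Games and Economic Behavior 108, 37--48.
\item Hart, S., Mas-Colell, A., 1989. Potential, value, and consistency. Econometrica 57, 589--614.
\item Hausken, K., Mohr, M., 2001. The value of a player in $n$-person games. Social Choice and Welfare 18, 465--483.
\item Maschler, M., Owen, G., 1989. The consistent Shapley value for hyperplane games. International Journal of Game Theory 18, 389--407.
\item Myerson, R.B., 1980. Conference structures and fair allocation rules. International Journal of Game Theory 9, 169--182.
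\item Ortmann, K.M., 1998. Conservation of energy in value theory. Mathematical Methods of Operations Research 47, 423--449.
\item Shapley, L.S., 1953. A value for $n$-person games. In: Kuhn, H.W., Tucker, A.W. (eds.), Contributions to the Theory of Games II. Princeton University Press, 307--317.
\item Sprumont, Y., 1990. Population monotonic allocation schemes for cooperative games with transferable utility. Games and Economic Behavior 2, 378--394.
\end{list}

\end{document}
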